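# Tight Guarantees for the Unlearning Sample Inference Game under Certified Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified removal requires an unlearned model to be statistically close to a retrained one. Empirical evaluations instead ask whether an attacker can tell forgotten data from unseen data. Tu, Hu and Ma linked the two by bounding the attacker's advantage in their *unlearning sample inference game*. Their bound is vacuous for $\epsilon\ge\ln 3$, and it does not depend on the forget set size $k$, the number $q$ of samples the attacker sees, or the sensitivity distribution. We determine the worst-case advantage under $(\epsilon,\delta)$-certified removal up to universal constants, for all $\epsilon,\delta,k,q$ and every sensitivity distribution. For uniform sensitivity it is
$$\Theta\Big(\delta+\min\{1,\epsilon\}\min\big\{1,\sqrt{q(1+\epsilon)/k}\big\}\Big).$$
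In general it is governed by the heaviest $1/q$ fraction of the sensitivity mass outside the retain set. Without a limit on queries we find the exact answer: the best possible guarantee on Unlearning Quality is $e^{-\epsilon}\max\{0,1-2\delta\}$. The constant-factor characterization extends to certificates given by arbitrary trade-off functions.

## 1 Introduction

*Machine unlearning* aims to remove the influence of chosen training points from a model at a lower cost than retraining. Its standard theoretical target is $(\epsilon,\delta)$-certified removal [Guo et al., 2020]. In practice it is usually assessed by membership inference attacks (MIAs). To interpret such an assessment, one needs to know how well an MIA can do against an algorithm that holds a certificate.

Tu et al. [2025] formalized this question as a game. A dataset is split at random into a retain set, a forget set and a test set. The adversary receives the unlearned model and samples from one of the last two sets, and must say which one. Their main theorem (Theorem 3.5 there) bounds the advantage against an $(\epsilon,\delta)$-certified algorithm by
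$$2\Big(1-\frac{2-2\delta}{e^\epsilon+1}\Big).\tag{1}$$

This bound is at least $1$ once $\epsilon\ge\ln3$. It gives the same value for the one-sample adversaries used in experiments and for adversaries that see the whole set. It also ignores the sensitivity distribution, through which the game expresses that some records matter more than others. We find the correct dependence on all of these parameters.

Our contributions are the following.

- **The optimal form of (1).** Every adversary has advantage at most $1-e^{-\epsilon}(1-2\delta)_+$, and no smaller bound holds in any instance of the game (Theorem 3.3).
- **A tight bound for every query budget and sensitivity distribution.** This is our main result (Theorem 3.5). The upper bound covers arbitrary joint tests on the $q$ samples. An explicit efficient adversary matches it up to a universal constant.
- **General certificates.** The same adversary is optimal in the worst case, up to a universal constant, under every trade-off function, including Gaussian ones (Theorem 3.8).

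The main technical step is a concentration inequality for any $q$-sample test whose input distribution is conditioned on a random half of its support (Proposition B.4).

## 2 Related work

### 2.1 Machine unlearning

Guo et al. [2020] adapted differential privacy to define certified removal. Pandey et al. [2025] formulate certificates through the trade-off functions of Dong et al. [2022]. For a fixed retain set, certified removal is an instance of deletion local differential privacy (LDP) [Erlingsson et al., 2020], with the entire forget set as the private input.

### 2.2 Machine unlearning evaluation

Three lines of work bound what an attack can achieve under a certificate. The sources of our techniques are discussed in Appendix A.

- **Game-based.** The game, the SWAP test, the pairing of swapped splits and the bound (1) are due to Tu et al. [2025].
- **Reduction-based.** Two laws that are $(\epsilon,\delta)$-close to a common reference are $(2\epsilon,(1+e^\epsilon)\delta)$-close to each other [Huang and Canonne, 2022, Lemma 4.2]. Together with the testing region of Kairouz et al. [2015], this already improves (1) to
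$$\tanh\epsilon+\frac{2(1+e^\epsilon)}{1+e^{2\epsilon}}\,\delta.\tag{2}$$
Theorem 3.3 improves both terms of (2) for every $\epsilon>0$.
- **Audit-based.** The closest later work we know is that of Sarmasarkar et al. [2026], which builds on Steinke et al. [2023]. They draw a balanced random forget set, reduce pure certified unlearning to $2\epsilon$-LDP, and bound the number of correct membership guesses. Guessing candidates one at a time corresponds to $q=1$ with uniform sensitivity. We do not claim the order of magnitude in that special case as new. Our subject is joint tests on many samples under arbitrary weights, with matching lower bounds.

## 3 Guarantees under certified removal

### 3.1 Preliminaries

We recall the game of Tu et al. [2025]. Let $D$ be a finite dataset with a *sensitivity distribution* $\mathbb P_D$. We assume it has full support, so that the oracles below are defined. A split $s=(R,F,T)$ is a uniformly random partition of $D$ with $|F|=|T|=k\ge1$. Its *swap* is $s'=(R,T,F)$.

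The challenger has a learning algorithm $\mathrm{Lr}$ and an unlearning algorithm $\mathrm{Ul}$, and releases $m=\mathrm{Ul}(\mathrm{Lr}(R\cup F),F)$. Write $P_s$ for the law of $m$, and $P^0_R$ for the law of the retrained model $\mathrm{Lr}(R)$.

The oracle $\mathcal O_s(0)$ returns independent samples from $\mathbb P_D$ conditioned on $F$. The oracle $\mathcal O_s(1)$ does the same for $T$. An adversary $\mathcal A$ is fixed before the split is drawn. It receives $m$ and one of the oracles, and outputs a bit. A *$q$-query adversary* calls its oracle at most $q$ times, so $q=1$ gives the weak adversaries of Tu et al. Put
$$h(m,s)=\Pr\big(\mathcal A^{\mathcal O_s(0)}(m)=1\big)-\Pr\big(\mathcal A^{\mathcal O_s(1)}(m)=1\big),\qquad \mathrm{Adv}_s=\mathbb E_{m\sim P_s}h(m,s).$$
Then $|h|\le1$ and $h(m,s')=-h(m,s)$.

**Definition 3.1 (Advantage and Unlearning Quality).** The advantage and the SWAP statistic are
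$$\mathrm{Adv}(\mathcal A,\mathrm{Ul})=|\mathbb E_s\mathrm{Adv}_s|,\qquad \overline{\mathrm{Adv}}_s=\tfrac12|\mathrm{Adv}_s+\mathrm{Adv}_{s'}|.$$
The Unlearning Quality is $\mathcal Q(\mathrm{Ul})=1-\sup_{\mathcal A}\mathrm{Adv}(\mathcal A,\mathrm{Ul})$, with the supremum over efficient adversaries.

The triangle inequality gives $\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le\mathbb E_s\overline{\mathrm{Adv}}_s$.

**Definition 3.2 (Certified Removal).** Let $\epsilon\ge0$ and $\delta\in[0,1]$. Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$. The challenger is *$(\epsilon,\delta)$-certified* if the laws of $\mathrm{Ul}(\mathrm{Lr}(R\cup F),F)$ and $\mathrm{Lr}(R)$ are $(\epsilon,\delta)$-close for all disjoint $R,F\subseteq D$.

All our upper bounds allow white-box adversaries with unlimited computation. We write $x_+=\max\{x,0\}$, and $\asymp$ denotes equality up to universal constant factors.

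### 3.2 Unrestricted adversaries

We begin with the best bound that depends only on the certificate.

**Theorem 3.3 (Optimal Guarantee).** *Let $\beta=1-e^{-\epsilon}(1-2\delta)_+$.*

*(a) For every $(\epsilon,\delta)$-certified challenger, every adversary and every split, $\overline{\mathrm{Adv}}_s\le\beta$. Hence $\mathcal Q(\mathrm{Ul})\ge e^{-\epsilon}(1-2\delta)_+$.*

*(b) For all $D,\mathbb P_D,k$, there is an $(\epsilon,\delta)$-certified challenger against which, for every $q$, an efficient $q$-query adversary has advantage at least $(1-e^{-q/k})\beta$.*

The proof is elementary and appears in Appendix B.2. With $q=k|D|$, the two bounds differ by at most $e^{-|D|}$. So for $\delta<1/2$, every finite $\epsilon$ guarantees positive quality, while for $\delta\ge1/2$ no $\epsilon$ does.

### 3.3 Adversaries with a query budget

The attack behind Theorem 3.3(b) waits for one particular record to be sampled. A smaller budget may not allow this. The next definition identifies what can be exploited with $q$ samples.

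**Definition 3.4 (Head).** Fix $R$ and $q\ge1$. Let $w$ be $\mathbb P_D$ conditioned on the *pool* $U=D\setminus R$. Label the pool $1,\dots,2k$ so that $w_1\ge\dots\ge w_{2k}$, breaking ties by a fixed order. The *head* is $H=\{1,\dots,j\}$, where $j$ is the least index with $w_1+\dots+w_j\ge1/q$. Define $a=a^{R,q}$ by $a_i=w_i/w(H)$ for $i\le j$ and $a_i=0$ for all $i>j$. For an integer $r\ge1$, let
$$\Psi_r(a)=\sum_{i\le r}a_i+\sqrt r\,\Big(\sum_{i>r}a_i^2\Big)^{1/2}.$$

If $y=\sum_{i\le r}a_i$, then $a_i\le y/r$ for $i>r$. Therefore $\Psi_r(a)\le y+\sqrt{y(1-y)}\le\sqrt2$.

**Theorem 3.5 (Tight Guarantee for Every Budget and Sensitivity).** *Fix any $D,\mathbb P_D,k,q,\epsilon,\delta$, and let $r=\lfloor\log_2(1+e^\epsilon)\rfloor$.*

*(a) For every $(\epsilon,\delta)$-certified challenger and every $q$-query adversary,*
$$\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le\mathbb E_s\overline{\mathrm{Adv}}_s\le2\delta+92\,(1-e^{-\epsilon})\,\mathbb E_R\Psi_r(a^{R,q}).$$

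*(b) There are an $(\epsilon,\delta)$-certified challenger and an efficient $q$-query adversary with*
$$\mathrm{Adv}(\mathcal A,\mathrm{Ul})\ge\tfrac19\Big(\delta+(1-e^{-\epsilon})\,\mathbb E_R\Psi_r(a^{R,q})\Big).$$

The two parts are proved in Appendices B.3 and B.4.

The adversary in (b) uses only the first sample that falls in the head. In the worst case, then, combining evidence from many samples gains at most a constant factor over using them to find one heavy record.

The dependence on $q$ varies with the weights. For example, suppose that all points of a pool other than the heaviest have equal weight. Then $\Psi_1(a)\asymp\min\{1,\,qw_1+\sqrt{q/k}\}$. A single sensitive record thus contributes linearly in $q$, whereas diffuse mass contributes like $\sqrt q$.

**Uniform sensitivity.** This is the setting of the experiments of Tu et al.

**Corollary 3.6 (Uniform Sensitivity).** *Let $\mathbb P_D$ be uniform. The supremum of the advantage over $(\epsilon,\delta)$-certified challengers and $q$-query adversaries is*
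$$\asymp\ \delta+\min\{1,\epsilon\}\min\Big\{1,\sqrt{q(1+\epsilon)/k}\Big\}.$$
*Moreover, every such challenger and adversary satisfy*
$$\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le\mathbb E_s\overline{\mathrm{Adv}}_s\le2\delta+(1-e^{-\epsilon})\sqrt{\frac{2q\ln(1+e^\epsilon)}{k}}.\tag{3}$$

The proof, in Appendix B.5, includes a separate argument for the small constant in (3). For $\delta=0$ and $1\le\epsilon\le k$, the corollary says that on the order of $k/\epsilon$ queries are necessary for constant advantage, and sufficient in the worst case.

### 3.4 General certificates

A *trade-off function* is a continuous, convex, nonincreasing $f:[0,1]\to[0,1]$ with $f(x)\le1-x$. The following definition is in the style of Dong et al. [2022] and Pandey et al. [2025].

**Definition 3.7 ($f$-Certified Removal).** The challenger is *$f$-certified* if, for all disjoint $R,F\subseteq D$ and every measurable $[0,1]$-valued function $\psi$ of the model,
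$$\mathbb E\,\psi\big(\mathrm{Ul}(\mathrm{Lr}(R\cup F),F)\big)\le1-f\big(\mathbb E\,\psi(\mathrm{Lr}(R))\big).$$

For a random variable $V\in[-1,1]$, define
$$\Gamma_f(V)=1-\int_{-1}^1f\big(\Pr(V>y)\big)\,dy.$$
Let $Z_{R,q}=\sum_{i\in H}a^{R,q}_i\xi_i$, where the $\xi_i$ are independent uniform signs.

**Theorem 3.8 (Guarantee for Every Trade-off Function).** *For all $D,\mathbb P_D,k,q$ and every trade-off function $f$,*
$$0.3\;\mathbb E_R\Gamma_f(Z_{R,q})\le\sup\mathrm{Adv}(\mathcal A,\mathrm{Ul})\le261\;\mathbb E_R\Gamma_f(Z_{R,q}),$$
*where the supremum is over $f$-certified challengers and $q$-query adversaries. The lower bound uses the adversary of Theorem 3.5(b), which does not depend on $f$.*

The proof is in Appendix B.6.

**Remark 3.9 (Scope).** As in Tu et al., a certificate covers the removal of the whole forget set. A per-record privacy guarantee must be converted to this form before any of these bounds, including (1), applies. Our lower bounds use specially built challengers whose models record their training sets. They show what can be deduced from a certificate alone, and a particular algorithm may leak much less.

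## 4 Comparison to other bounds

Table 1 evaluates the bounds for uniform sensitivity, $k=2500$ and $\delta=0$.

**Table 1.** Upper bounds on the advantage, rounded up and capped at $1$.

| Bound | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=5$ | $\epsilon=50$ |
|---|---|---|---|---|
| Tu et al., (1) | 0.490 | 0.925 | 1 | 1 |
| LDP reduction, (2) | 0.463 | 0.762 | 1 | 1 |
| Theorem 3.3, any $q$ | 0.394 | 0.633 | 0.994 | 1 |
| (3), $q=16$ | 0.044 | 0.082 | 0.252 | 0.800 |
| (3), $q=1$ | 0.011 | 0.021 | 0.063 | 0.200 |

These differences affect how a score should be read. Under (1), a weak-adversary quality of $0.9$ is compatible with a $(0.5,0)$-certificate. Under (3), the same quality rules out even a $(5,0)$-certificate. This comparison concerns exact expectations, so an empirical audit must also account for estimation error.

## 5 Conclusion

We determined what certified removal implies in the unlearning sample inference game. The answer is exact for unrestricted adversaries. It is tight up to universal constants for every query budget, sensitivity distribution and trade-off function. We have not optimized these constants, and we do not determine the exact worst-case advantage at a general finite budget.

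## Appendix A. Additional related work

**Rademacher sums.** The quantity $\Psi_r$ is Holmstedt's expression for the $K$-functional between $\ell_1$ and $\ell_2$. Montgomery-Smith [1990] showed that it describes the tails of Rademacher sums, and the partition into blocks in Appendix B.4 follows his idea. Blais et al. [2019] used the same functional in identity testing.

**Local privacy and advice.** The scaling $\min\{\epsilon,\epsilon^2\}/k$ of the information per coordinate is familiar from locally private estimation [Duchi and Rogers, 2019]. Tilting a uniform vector toward the private input is also a standard mechanism [Bhowmick et al., 2018]. The uniform rate resembles the square-root trade-off between advice and queries for distinguishers [De et al., 2010], with $r$ in the role of the advice length.

**Concentration and tail means.** We use the entropy method as presented by Boucheron et al. [2013]. The proof of (3) is a weighted form of the concentration of read-$k$ families [Finner, 1992; Gavinsky et al., 2015]. The decomposition into tail means in Appendix B.6 is standard for risk measures [Kusuoka, 2001].

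## Appendix B. Omitted details from Section 3

### B.1 Reduction to tail means

For a random variable $V\in[-1,1]$ and $p\in(0,1]$, define the *tail mean*
$$C_p(V)=\max\{\mathbb E[LV]:0\le L\le1/p,\ \mathbb EL=1\}.$$
Choose $t\in[-1,1]$ with $\Pr(V>t)\le p\le\Pr(V\ge t)$. The maximum is attained by an $L$ that equals $1/p$ on $\{V>t\}$, is constant on $\{V=t\}$, and vanishes on $\{V<t\}$. This $L$ is a nondecreasing function of $V$, and
$$C_p(V)=t+\frac{\mathbb E(V-t)_+}{p}=-1+\int_{-1}^1\min\Big\{1,\frac{\Pr(V>y)}p\Big\}\,dy.\tag{4}$$
Jensen's inequality gives $e^{\lambda\mathbb E[LV]}\le\mathbb E[Le^{\lambda V}]\le p^{-1}\mathbb Ee^{\lambda V}$. Hence for every $\lambda>0$,
$$C_p(V)\le\frac{\ln(1/p)+\ln\mathbb Ee^{\lambda V}}{\lambda}.\tag{5}$$

**Lemma B.1.** *Let $\mathbb E^1$ and $\mathbb E^0$ denote expectations under two $(\epsilon,\delta)$-close laws. If $|V|\le1$ and $\mathbb E^0V=0$, then for every $t\in[-1,1]$,*
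$$\mathbb E^1V\le(1-e^{-\epsilon})\big[t+(1+e^\epsilon)\mathbb E^0(V-t)_+\big]+\delta\big[1-t+e^{-\epsilon}(1+t)\big].$$

*Proof.* Integrating the closeness inequalities over level sets gives
$$\mathbb E^1(V-t)_+\le e^\epsilon\,\mathbb E^0(V-t)_++\delta(1-t),$$
$$\mathbb E^1(t-V)_+\ge e^{-\epsilon}\big[\mathbb E^0(t-V)_+-\delta(1+t)\big].$$
Insert these in $V=t+(V-t)_+-(t-V)_+$. Then use $\mathbb E^0(t-V)_+=t+\mathbb E^0(V-t)_+$ and $e^\epsilon-e^{-\epsilon}=(1-e^{-\epsilon})(1+e^\epsilon)$. ∎

Now fix $R$, and consider two laws of $(s,m)$. In both, $F$ is a uniform $k$-subset of $U$. In the *true law*, $m\sim P_s$. In the *reference law*, $m\sim P^0_R$ independently of $F$. We write $\mathbb E^1$ and $\mathbb E^0$ for the respective expectations. For an $(\epsilon,\delta)$-certified challenger, averaging over $F$ shows that the two laws are $(\epsilon,\delta)$-close.

Let $\eta(s)=\eta(s')\in\{\pm1\}$ be the sign of $\mathrm{Adv}_s+\mathrm{Adv}_{s'}$, taken to be $1$ at zero. Put $V=\eta(s)h(m,s)$. Then
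$$\mathbb E^1V=\mathbb E\big[\overline{\mathrm{Adv}}_s\mid R\big].\tag{6}$$
Under the reference law, condition on $m$ and the unordered pair $\{s,s'\}$. Both $V$ and $h$ then take the values $\pm|h|$ with equal probability. So they have the same symmetric reference distribution.

Apply Lemma B.1 with the $t$ from (4) for $p=1/(1+e^\epsilon)$. The coefficient of $\delta$ is at most $2$, so
$$\mathbb E\big[\overline{\mathrm{Adv}}_s\mid R\big]\le2\delta+(1-e^{-\epsilon})\,C_{1/(1+e^\epsilon)}(h).\tag{7}$$
Here and below, tail means of $h$ are taken under the reference law for the fixed $R$.

### B.2 Proof of Theorem 3.3

**(a)** Restrict the true and reference laws to a uniformly chosen member of $\{s,s'\}$. They are again $(\epsilon,\delta)$-close, and $\mathbb E^0h=0$. Lemma B.1 with $V=\pm h$ and $t=1$ gives
$$\overline{\mathrm{Adv}}_s\le1-e^{-\epsilon}+2\delta e^{-\epsilon}.$$
Together with $\overline{\mathrm{Adv}}_s\le1$, this proves (a).

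**(b)** Let $\mathrm{Lr}(S)=(S,\sigma)$, where $\sigma$ is a uniform sign. Given this model and $F$, the unlearner computes $R=S\setminus F$. If $|R|$ and $|F|$ are not the sizes used in the game, it returns a fresh $\mathrm{Lr}(R)$. Otherwise, let $x^*$ be the heaviest point of $D\setminus R$. The unlearner returns $(R,\sigma)$ for a fresh sign $\sigma$, whose mean is $\beta$ if $x^*\in F$ and $-\beta$ otherwise.

The certificate reduces to the two inequalities
$$\frac{1+\beta}2\le\frac{e^\epsilon}2+\delta,\qquad\frac12\le e^\epsilon\,\frac{1-\beta}2+\delta.$$
The first holds because $1+\beta\le2-e^{-\epsilon}+2\delta e^{-\epsilon}\le e^\epsilon+2\delta$. The second holds because $e^\epsilon(1-\beta)=(1-2\delta)_+$.

The adversary computes $x^*$ from the model and draws $q$ samples. It outputs $(1+\sigma)/2$ if it sees $x^*$, and $(1-\sigma)/2$ otherwise. Let $\theta_s$ be the probability of seeing $x^*$ when sampling from the side that contains it. Since $x^*$ is the heaviest of the $k$ points on that side, $\theta_s\ge1-(1-1/k)^q\ge1-e^{-q/k}$.

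We have $h=\theta_s\sigma$ if $x^*\in F$, and $h=-\theta_s\sigma$ if $x^*\in T$. In both cases $\mathrm{Adv}_s=\theta_s\beta$. ∎

### B.3 Proof of Theorem 3.5(a)

Fix $R$, a model $m$ and a $q$-query adversary. The oracle takes no input, so we may draw all $q$ samples in advance. Let $\varphi(x_1,\dots,x_q)\in[0,1]$ be the probability of output $1$ given these samples. For nonempty $B\subseteq U$, let $g(B)$ be the mean of $\varphi$ on independent samples from $w$ conditioned on $B$. Thus $h=g(F)-g(T)$.

We first bound the effect of deleting a point from $B$.

**Lemma B.2 (Deletion Influences).** *Let $\pi_i=w_i/w(B)$ for $i\in B$, and suppose $q\pi_i\le1/2$ for all $i\in B$. Then $\Delta_i=g(B)-g(B\setminus\{i\})$ satisfies*
$$|\Delta_i|\le q\pi_i,\qquad\sum_{i\in B}\frac{\Delta_i^2}{q\pi_i}\le1.$$

*Proof.* The hypothesis forces $|B|\ge2$, so $\Delta_i$ is defined. Sample $x_1,\dots,x_q$ from $\pi$. Let $Y_i$ indicate that $i$ appears, and put $\theta_i=\mathbb EY_i\le q\pi_i\le1/2$. Given $Y_i=0$, the samples are independent draws from $w$ conditioned on $B\setminus\{i\}$. Therefore
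$$\Delta_i=\theta_i\big(\mathbb E[\varphi\mid Y_i=1]-\mathbb E[\varphi\mid Y_i=0]\big),\qquad c_i:=\operatorname{Cov}(\varphi,Y_i)=(1-\theta_i)\Delta_i.$$
The first identity gives $|\Delta_i|\le q\pi_i$.

Put $t_i=c_i/(q\pi_i)$, $N=\sum_it_iY_i$ and $\Sigma=\sum_ic_i^2/(q\pi_i)$. Let $N_l$ be $N$ computed with the $l$-th sample omitted, so that $|N-N_l|\le|t_{x_l}|$. The Efron–Stein inequality gives
$$\operatorname{Var}N\le\sum_{l=1}^q\mathbb E(N-N_l)^2\le q\sum_i\pi_it_i^2=\Sigma.$$
Since $\operatorname{Var}\varphi\le1/4$, we obtain $\Sigma=\operatorname{Cov}(\varphi,N)\le\frac12\sqrt\Sigma$. Hence $\Sigma\le1/4$. The second claim follows from $|\Delta_i|\le2|c_i|$. ∎

Lemma B.2 controls only deletions. The following standard form of the entropy method needs nothing more.

**Lemma B.3.** *Let $G$ be a function of finitely many independent, finitely valued variables. For each $l$, let $G_l$ be a function of all the variables except the $l$-th. Suppose that $|G-G_l|\le b$ and $\sum_l(G-G_l)^2\le v$ everywhere. Then $\mathbb Ee^{\pm\lambda(G-\mathbb EG)}\le e^{\lambda^2v}$ for $0\le\lambda\le1/b$.*

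*Proof.* The modified logarithmic Sobolev inequality [Boucheron et al., 2013, Theorem 6.6] states that, with $\phi(y)=e^y-y-1$,
$$\lambda\mathbb E[Ge^{\lambda G}]-\mathbb Ee^{\lambda G}\ln\mathbb Ee^{\lambda G}\le\sum_l\mathbb E\big[e^{\lambda G}\phi(-\lambda(G-G_l))\big].$$
Since $\phi(y)\le y^2$ for $|y|\le1$, the right side is at most $\lambda^2v\,\mathbb Ee^{\lambda G}$ for $0<\lambda\le1/b$. So the derivative of $\lambda^{-1}\ln\mathbb Ee^{\lambda G}$ is at most $v$ on this interval. Its limit at $0$ is $\mathbb EG$, and integrating proves the claim with the plus sign. The same argument applies to $-G$. ∎

**Proposition B.4 (Concentration over Random Halves).** *Let $F$ be a uniform $k$-subset of $U$, and let $T=U\setminus F$. For every $\varphi:U^q\to[0,1]$ and every integer $r\ge1$,*
$$\mathbb E\exp\Big(\frac{r\,(g(F)-g(T))}{27\,\Psi_r(a)}\Big)\le e^{2r}.$$

*Proof.* Write $\Psi=\Psi_r(a)$ and $h=g(F)-g(T)$. If $\Psi>1/9$, the claim follows from $h\le1$. So assume $\Psi\le1/9$, which forces $j>r$.

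**Step 1: the weights.** Put
$$u_i=qw_i,\qquad\tau=\sum_{i\le r}u_i,\qquad\nu^2=\sum_{r<i\le j}u_i^2,\qquad K=\tau+\sqrt r\,\nu=q\,w(H)\,\Psi.$$
Minimality of $j$ gives $q\,w(H)(1-a_j)<1$. Also $a_j\le\Psi\le1/9$. Hence $K\le9\Psi/8\le1/8$.

Next, $\sum_{r<i\le j}u_i\ge1-\tau\ge7/8$, so $\nu^2\ge7u_j/8$. Finally, $\sum_{i>j}w_i^2\le w_j\le u_j$. These facts give
$$u_1\le\tfrac18,\qquad u_i\le\frac\tau r\ \ (i>r),\qquad u_j\le2\nu^2,\qquad\sum_{i>r}w_i^2\le3\nu^2.\tag{8}$$

**Step 2: a cutoff for sets of small mass.** Let $\chi(y)=\min\{1,(4y-1)_+\}$. Define $G(B)=\chi(w(B))g(B)$ and $G(\emptyset)=0$. For $i\in B$, put $d_i(B)=G(B)-G(B\setminus\{i\})$. We claim that for every $B$,
$$|d_i(B)|\le8u_i,\qquad\sum_{i\in B,\ i>r}d_i(B)^2\le144\nu^2.\tag{9}$$

If $w(B)\le1/4$, every $d_i(B)$ is zero. Otherwise $q\pi_i\le4u_i\le1/2$, so Lemma B.2 applies. Since $\chi$ is $4$-Lipschitz and $\chi,g\in[0,1]$,
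$$|d_i(B)|\le4w_i+|\Delta_i|\le8u_i.$$
Use the first bound of Lemma B.2 for $r<i\le j$ and the second for $i>j$. This gives
$$\sum_{i\in B,\ i>r}\Delta_i^2\le16\nu^2+4u_j\le24\nu^2.$$
By (8) and the triangle inequality in $\ell_2$, the sum in (9) is at most $(4\sqrt3+\sqrt{24})^2\nu^2\le144\nu^2$.

**Step 3: independent choices.** Generate $F$ by drawing a uniform perfect matching of $U$, and then choosing one endpoint of each pair independently and uniformly. We condition on the matching for the rest of the proof. Call a pair *heavy* if it contains an index at most $r$, and *light* otherwise. Let $M=\mathbb EG(F)=\mathbb EG(T)$.

Consider a heavy pair $\{i,i'\}$ with $i<i'$. Switching its choice changes $G(F)$ by at most $8u_i+8u_{i'}\le16u_i$. This follows from (9) by comparing both sets with their intersection. So the conditional mean of $G(F)$, given all heavy choices, is within $16\tau$ of $M$.

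Now condition on the heavy choices. For each light pair $l$, let $G_l$ be the value of $G$ on $F$ with the chosen endpoint of $l$ deleted. This does not depend on the choice made in pair $l$. By (8) and (9), Lemma B.3 applies with $b=8\tau/r$ and $v=144\nu^2$. Averaging over the heavy choices, we get for $0\le\lambda\le r/(8\tau)$,
$$\mathbb Ee^{\pm\lambda(G(F)-M)}\le\exp(16\lambda\tau+144\lambda^2\nu^2).\tag{10}$$
The same bound holds for $G(T)$, which has the same law.

The imbalance $I=w(F)-w(T)$ is a sum of independent signs, with coefficient $|w_i-w_{i'}|$ for the pair $\{i,i'\}$. The heavy coefficients sum to at most $\tau$. By (8), the squares of the light coefficients sum to at most $3\nu^2$. Using $e^{|y|}\le e^y+e^{-y}$ and $\cosh y\le e^{y^2/2}$, we get
$$\mathbb Ee^{2\lambda|I|}\le2\exp(2\lambda\tau+6\lambda^2\nu^2).\tag{11}$$

**Step 4: removing the cutoff.** We have $g(T)\ge G(T)$ and
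$$g(F)-G(F)\le1-\chi(w(F))\le(2-4w(F))_+\le2|I|.$$
Therefore $h\le(G(F)-M)-(G(T)-M)+2|I|$. Hölder's inequality with (10) and (11) gives
$$\big(\mathbb Ee^{\lambda h/3}\big)^3\le2\exp(34\lambda\tau+294\lambda^2\nu^2).$$
Take $\lambda=r/(8K)$, which is admissible because $K\ge\tau$. Since $\tau/K+\sqrt r\,\nu/K=1$, the exponent is
$$r\Big[\frac{34}8\cdot\frac\tau K+\frac{294}{64}\Big(\frac{\sqrt r\,\nu}K\Big)^2\Big]\le5r.$$
As $2\le e^r$, we obtain $\mathbb E\exp(rh/(24K))\le e^{2r}$. Because $24K\le27\Psi$, Jensen's inequality gives the same bound with $27\Psi$ in the denominator. Averaging over matchings completes the proof. ∎

*Proof of Theorem 3.5(a).* Under the reference law, $m$ is independent of $F$, so we may average Proposition B.4 over $m$. By (5), for all integers $r\ge1$ and all $p\in[2^{-r-1},1]$,
$$C_p(h)\le27\,\Psi_r(a)\,\frac{(r+1)\ln2+2r}{r}\le92\,\Psi_r(a).\tag{12}$$
For $r=\lfloor\log_2(1+e^\epsilon)\rfloor$ we have $r\ge1$ and $1/(1+e^\epsilon)>2^{-r-1}$. Insert (12) into (7) and average over $R$. ∎

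### B.4 Proof of Theorem 3.5(b)

**The challenger.** Suppose that for each retain set $R$ we are given a law $\mu_R$ on $\{\pm1\}^H$. Let $\mathrm{Lr}(S)=(S,\sigma)$, with $\sigma$ uniform on $\{\pm1\}^D$.

The unlearner computes $R=S\setminus F$. If the sizes differ from those of the game, it returns a fresh $\mathrm{Lr}(R)$. Otherwise it draws $\xi\sim\mu_R$ and returns $(R,\sigma)$, where
$$\sigma_i=\xi_i\quad(i\in H\cap F),\qquad\sigma_i=-\xi_i\quad(i\in H\setminus F),$$
and all other signs are fresh and uniform.

If $\xi$ were uniform, this output would have law $P_R^0$. Thus $P_s$ and $P_R^0$ are the images of $\mu_R$ and the uniform law under the same randomized map. Any $(\epsilon,\delta)$ or trade-off guarantee between $\mu_R$ and the uniform law therefore passes to the challenger.

**The adversary.** It computes $H$ from the model and draws $q$ samples. If none lies in $H$, it outputs a fair bit. Otherwise it outputs $(1+\sigma_x)/2$, where $x$ is the first sample in $H$. This takes time polynomial in $|D|$ and $q$.

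Write $Z=\sum_{i\in H}a_i\xi_i$.

**Lemma B.5.** *If $\mathbb E_{\mu_R}\xi_i\ge0$ for all $i\in H$, then every split with retain set $R$ satisfies $\mathrm{Adv}_s\ge\frac{1-1/e}2\,\mathbb E_{\mu_R}Z$.*

*Proof.* For $i\in H$, let $B\in\{F,T\}$ be the side containing $i$. Let $\kappa_i$ be the probability, when sampling from $B$, that some sample lies in $H$ and the first such sample is $i$. Then $h=\frac12\sum_{i\in H}\kappa_i\xi_i$.

Put $y=w(B\cap H)/w(H)\in(0,1]$. Each sample lies in $H$ with probability at least $w(B\cap H)\ge y/q$. Given that it does, it equals $i$ with probability $a_i/y$. Hence
$$\kappa_i\ge(1-e^{-y})\frac{a_i}y\ge(1-1/e)\,a_i.$$
Taking expectations over $\xi$ proves the claim. ∎

**Lemma B.6.** *For every integer $r\ge1$, there is a law $\mu^{(r)}$ on $\{\pm1\}^H$ whose density with respect to the uniform law is at most $2^r$, whose coordinate means are nonnegative, and which satisfies $\mathbb E_{\mu^{(r)}}Z\ge\Psi_r(a)/(2\sqrt2)$.*

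*Proof.* For $l=1,\dots,r$, let $H_l=\{i\in H:i\equiv l\pmod r\}$ and $Z_l=\sum_{i\in H_l}a_i\xi_i$. Draw uniform signs, and negate each block whose sum $Z_l$ is negative. The resulting density is $\prod_l(1+\operatorname{sgn}Z_l)$, with $\operatorname{sgn}0=0$. It is at most $2^r$. It is also nondecreasing in each coordinate, so the coordinate means are nonnegative.

For uniform signs, Khinchin's inequality states that $\mathbb E|\sum_ic_i\xi_i|\ge\|c\|_2/\sqrt2$ [Szarek, 1976]. It gives
$$\mathbb E_{\mu^{(r)}}Z\ge\frac1{\sqrt2}\sum_{l=1}^r\Big(\sum_{t\ge0}a_{l+tr}^2\Big)^{1/2}.$$
The inner sum is at least $a_l^2$. Since $a$ is nonincreasing, it is also at least $\frac1r\sum_{i>r}a_i^2$. So the sum over $l$ is at least each of the two terms of $\Psi_r(a)$, and hence at least $\Psi_r(a)/2$. ∎

*Proof of Theorem 3.5(b).* Take
$$\mu'=e^{-\epsilon}\,\mathrm{Unif}+(1-e^{-\epsilon})\mu^{(r)},\qquad\mu_R=(1-\delta)\mu'+\delta\mu_*,$$
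where $\mu_*$ is the point mass at $(1,\dots,1)$. Since $2^r\le1+e^\epsilon$, the density of $\mu'$ lies in $[e^{-\epsilon},e^\epsilon]$. For every event $E$ we therefore have
$$\mu_R(E)\le e^\epsilon\,\mathrm{Unif}(E)+\delta,\qquad\mathrm{Unif}(E)\le(1-\delta)\,\mathrm{Unif}(E)+\delta\le e^\epsilon\mu_R(E)+\delta.$$
So the challenger is $(\epsilon,\delta)$-certified. The coordinate means of $\mu_R$ are nonnegative.

Put $z=(1-e^{-\epsilon})\Psi_r(a)/(2\sqrt2)$. Then $z\le1/2$ because $\Psi_r(a)\le\sqrt2$. Hence
$$\mathbb E_{\mu_R}Z\ge\delta+(1-\delta)z\ge\frac\delta2+z\ge\frac{\delta+(1-e^{-\epsilon})\Psi_r(a)}{2\sqrt2}.$$
Apply Lemma B.5, use $(1-1/e)/(4\sqrt2)>1/9$, and average over $R$. ∎

### B.5 Proof of Corollary 3.6

For uniform weights, $j=\lceil2k/q\rceil$ and $a_i=1/j$ on $H$. With $y=\min\{1,r/j\}$,
$$\Psi_r(a)=y+\sqrt{y(1-y)}\in\big[\sqrt y,\sqrt{2y}\big].$$
Since $r\asymp1+\epsilon$, we have $y\asymp\min\{1,q(1+\epsilon)/k\}$. Also $1-e^{-\epsilon}\asymp\min\{1,\epsilon\}$. The first claim now follows from Theorem 3.5.

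For (3) we use the inequality of Finner [1992]. Let $X_1,\dots,X_k$ be independent, and let each $W_J\ge0$ depend only on $(X_l)_{l\in J}$. If the weights $c_J\ge0$ satisfy $\sum_{J\ni l}c_J=1$ for every $l$, then
$$\mathbb E\prod_JW_J^{c_J}\le\prod_J(\mathbb EW_J)^{c_J}.$$

Fix $R$, $m$ and a matching of $U$. Encode the choice of $F$ by uniform signs $X\in\{\pm1\}^k$, so that $-X$ encodes $T$. A sample from either side can be drawn by picking a uniform pair and returning its endpoint on that side.

Let $p_J$ be the probability that the set of pairs picked in $q$ draws is $J$. Conditioning on this set gives $h=\sum_Jp_Jh_J$, where $h_J$ is an odd function of $(X_l)_{l\in J}$ with $|h_J|\le1$. In particular, $\mathbb Ee^{th_J}\le e^{t^2/2}$ for all real $t$. For every $l$,
$$\sum_{J\ni l}p_J=\theta:=1-(1-1/k)^q\le q/k.$$
Finner's inequality with $c_J=p_J/\theta$ and $W_J=e^{\lambda\theta h_J}$ yields
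$$\mathbb Ee^{\lambda h}\le\prod_J\big(e^{\lambda^2\theta^2/2}\big)^{p_J/\theta}=e^{\lambda^2\theta/2}.$$
Average over the matching and over $m\sim P^0_R$. Optimizing $\lambda$ in (5) gives $C_p(h)\le\sqrt{2\theta\ln(1/p)}$. Now (3) follows from (7). ∎

### B.6 Proof of Theorem 3.8

Let $\rho=1-f$. This function is continuous, concave and nondecreasing, with $\rho(1)=1$. Define a measure $\omega$ on $[0,1]$ by
$$\omega(\{0\})=\rho(0),\qquad\omega(dp)=-p\,\rho''(dp)\ \text{ on }(0,1),\qquad\omega(\{1\})=\rho'(1-).$$
Here $\rho''$ is the distributional second derivative. For almost every $t$ we have $\rho'(t)=\rho'(1-)-\rho''((t,1))$. Integrating this gives
$$\rho(x)=\int\min\{1,x/p\}\,\omega(dp),\tag{13}$$
where the integrand is read as $1$ at $p=0$. Taking $x=1$ shows that $\omega$ is a probability measure. Set $C_0(V)=1$ for every $V$. Then (4) and (13) give
$$\Gamma_f(V)=-1+\int_{-1}^1\rho\big(\Pr(V>y)\big)\,dy=\int C_p(V)\,\omega(dp).\tag{14}$$

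**Upper bound.** Fix $R$, and let $V=\eta h$ be as in (6). Apply the certificate to the event $\{V>y\}$ for each split, and average using the concavity of $\rho$. This gives $\Pr^1(V>y)\le\rho(\Pr^0(V>y))$. Since $V$ and $h$ have the same reference distribution, integrating over $y$ gives
$$\mathbb E\big[\overline{\mathrm{Adv}}_s\mid R\big]\le\Gamma_f(h).$$
By (14), it suffices to prove $C_p(h)\le261\,C_p(Z_{R,q})$ for every $p\in[0,1]$.

- For $0<p\le1/2$, take $r=\lfloor\log_2(1/p)\rfloor$. Then (12) gives $C_p(h)\le92\,\Psi_r(a)$, and Lemma B.6 gives $C_p(Z_{R,q})\ge\Psi_r(a)/(2\sqrt2)$. The claim follows because $184\sqrt2<261$.
- For $1/2<p<1$, use the identity $pC_p(W)=(1-p)C_{1-p}(W)$ for symmetric $W$, together with the previous case. The identity follows by replacing $L$ with $(1-pL)/(1-p)$ in the definition of $C_p$.
- For $p=1$ both tail means are $0$, and for $p=0$ both are $1$.

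Averaging over $R$ proves the upper bound.

**Lower bound.** For $p>0$, let $\mu_p$ be the law on $\{\pm1\}^H$ whose density is the maximizer for $C_p(Z_{R,q})$ described in Appendix B.1. This density is nondecreasing in $Z$, and hence in each coordinate. So $\mu_p$ has nonnegative coordinate means. Let $\mu_0=\mu_*$, and put $\mu_R=\int\mu_p\,\omega(dp)$.

Suppose a $[0,1]$-valued test has mean $x$ under the uniform law. Its mean under $\mu_p$ is at most $\min\{1,x/p\}$. By (13), its mean under $\mu_R$ is at most $\rho(x)$. The challenger of Appendix B.4 built from these laws is therefore $f$-certified.

By (14), $\mathbb E_{\mu_R}Z=\Gamma_f(Z_{R,q})$. Apply Lemma B.5, use $(1-1/e)/2>0.3$, and average over $R$. ∎
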